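\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,xcolor}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\new}[1]{\textcolor{blue}{#1}}

\title{Bi-Criteria Metric Distortion in General Metrics:\\
Near-Exact Bounds for Randomized Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bi-criteria metric distortion, a voting rule sees only the voters' rankings and elects $k$ candidates. Each voter pays her distance to the nearest winner, and the sum of these payments is compared with the cost of the best single candidate. Banihashem et al.\ showed that two winners achieve ratio $1$ on a line, and that ratio $1+2/k$ is achievable in general metrics when all candidates but one are elected. For an arbitrary number of candidates, Peters obtained the ratio $1+O(1/k)$.

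We determine the best expected ratio of randomized rules in general metrics up to a third-order term: it is
\[
1+\frac{2}{k+1}+\Theta\Big(\frac1{k^3}\Big).
\]
For every $k\ge2$ and any number of candidates, our rule has expected ratio at most $1+\frac2{k+1}+\frac1{k^2(k-1)}$. This is less than $1+2/k$, and less than any deterministic rule can guarantee. No randomized rule achieves $1+\frac2{k+1}+\frac1{2(k+1)^3}$ on all elections. We also give deterministic rules with ratios $2.78$, $2.51$ and $2.30$ for three, four and five winners in general metrics, and show that the best deterministic ratio on tree metrics without ties is exactly $1+2/k$.
\end{abstract}

\section{Introduction}

A ranked ballot records which of two candidates a voter prefers, but not by how much. Distortion, proposed by Procaccia and Rosenschein~\cite{PR06}, measures the welfare lost through this omission. In the metric version of Anshelevich \emph{et al.}~\cite{ABEPS18}, voters and candidates are points of an unknown metric space, and each voter ranks the candidates by distance. The aim is to elect a candidate whose total distance to the voters is small. The best deterministic approximation factor is $3$~\cite{ABEPS18,GHS20}, and the best randomized factor lies between $2.1126$ and $2.1248$~\cite{CR22,CFH26}.

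Banihashem \emph{et al.}~\cite{BCC24} asked how much of this loss can be recovered by electing more candidates. The rule picks $k$ winners, each voter is served by her nearest winner, and the benchmark remains the best single candidate. They call the worst-case ratio the \emph{1-distortion}. On a line, they showed that two winners remove the loss entirely. In general metrics, they determined the deterministic optimum when there are only $m=k+1$ candidates: it is $1+2/k$. Peters~\cite{Pet26} later proved a bound of $1+O(1/k)$ for every $m$. These results leave the actual trade-off undetermined. What is the smallest 1-distortion attainable with $k$ winners when neither the metric nor the number of candidates is restricted?

We answer this question for randomized rules, up to an additive error of order $k^{-3}$. In particular, a randomized rule beats $1+2/k$ for every $k\ge 2$, however many candidates are left out. We also improve the deterministic bounds for small committees and settle the deterministic problem on trees without ties. All of our theorems concern the sum-cost (utilitarian) objective.

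\subsection{Our contribution}

Our main result is a randomized rule for arbitrary metrics. As usual, the metric is fixed before the rule makes its random choices, and the rule is charged its expected cost.

\begin{theorem}\label{thm:upper}
For every $k\ge2$, there is a randomized rule that elects at most $k$ candidates and has 1-distortion at most
\[
1+\frac2{k+1}+\frac1{k^2(k-1)}\;<\;1+\frac2k
\]
in general metrics, for any numbers of voters and candidates. For $k=2$, its 1-distortion is at most $11/6$.
\end{theorem}

Randomization is necessary here, since known results imply that every deterministic rule has 1-distortion at least $1+4/(k+1)$ (Remark~\ref{rem:det}). One might expect the last term in Theorem~\ref{thm:upper} to be an artifact of the proof. We show that a term of this order is unavoidable.

\begin{theorem}\label{thm:lower}
For every $k\ge1$, if the metric and the number of candidates are unrestricted, then every randomized rule that elects at most $k$ candidates has 1-distortion at least
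\[
1+\frac2{k+1}+\frac{2}{(k+1)(4k^2+8k+1)}\;>\;1+\frac2{k+1}+\frac1{2(k+1)^3}.
\]
\end{theorem}

Thus the randomized optimum is $1+\frac2{k+1}+\Theta(k^{-3})$. The coefficient of $k^{-3}$ lies between $\frac12-o(1)$ and $1+o(1)$; we do not determine it.

Our tools also apply to deterministic rules. For three and four winners, the best earlier bound we know of is $3-\varepsilon$ for an extremely small $\varepsilon>0$~\cite{SS26}. For five winners it is $2.7384$~\cite{Pet26}.

\begin{theorem}\label{thm:det}
For every $k\ge3$, there is a deterministic rule that elects at most $k$ candidates and has 1-distortion at most $\frac{2k}{k-1}(k-1)^{1/k}-1$ in general metrics.
\end{theorem}

This bound is meant for small committees. As $k$ grows it behaves like $1+\Theta(\log k/k)$ and is eventually weaker than the bound of~\cite{Pet26}. The deterministic optimum in general metrics remains open, but on trees a short argument determines it for every $k$.

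\begin{theorem}\label{thm:tree}
Consider tree metrics in which no voter is equidistant from two candidates, with an unrestricted number of candidates. For every $k\ge1$, the optimal 1-distortion of deterministic rules that elect at most $k$ candidates is exactly $1+2/k$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllccc@{}}
\toprule
\textbf{Rule}&\textbf{Metric}&\textbf{Size}&\textbf{Earlier upper bound}&\textbf{Lower bound}&\textbf{Upper bound}\\
\midrule
Rand.&General&$2$&$2.1248$~\cite{CFH26}&\new{$1.686$}&\new{$1.834$}\\
&&$3$&$2.1248$~\cite{CFH26}&\new{$1.508$}&\new{$1.556$}\\
&&$5$&$2.1248$~\cite{CFH26}&\new{$1.335$}&\new{$1.344$}\\
&&$k$&$1+O(1/k)$~\cite{Pet26}&\multicolumn{2}{c}{\new{$1+\frac2{k+1}+\Theta(k^{-3})$}}\\
\midrule
Det.&General&$3$&$3-\varepsilon$~\cite{SS26}&$2$~\cite{CLR25,Pet26}&\new{$2.780$}\\
&&$4$&$3-\varepsilon$~\cite{SS26}&$9/5$~\cite{CLR25,Pet26}&\new{$2.510$}\\
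&&$5$&$2.7384$~\cite{Pet26}&$5/3$~\cite{CLR25,Pet26}&\new{$2.299$}\\
&Tree, no ties&$k$&$1+O(1/k)$~\cite{Pet26}&$1+2/k$ (cf.~\cite{BCC24})&\new{$1+2/k$}\\
\bottomrule
\end{tabular}
\caption{Sum-cost 1-distortion with an unrestricted number of candidates. New bounds appear in blue.}
\end{table}

Our randomized rule draws $k$ independent samples from one lottery over the candidates. With a \emph{stable} lottery, any fixed candidate is preferred to all the samples by at most a $1/(k+1)$ fraction of the voters in expectation. This falls short of 1-distortion $1+2/(k+1)$, because those voters may sit next to the optimal candidate and contribute nothing to the benchmark. Their first choices, however, are then close to the optimum too. We therefore add a small weight on first choices to the equation that defines the lottery. The equation amplifies this weight, so a weight of order $k^{-3}$ repairs a loss of order $k^{-2}$. Section~\ref{sec:lottery} gives the details.

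\subsection{Related works}

The closest results are those of Banihashem \emph{et al.}~\cite{BCC24} and Peters~\cite{Pet26}. A committee is \emph{$\alpha$-undominated} if no candidate is preferred to all of its members by more than an $\alpha$ fraction of the voters. Peters proved that such a committee has 1-distortion at most $(1+\alpha)/(1-\alpha)$. From the existence theorems of Song, Nguyen, and Lin~\cite{SNL26} and Charikar \emph{et al.}~\cite{CLR25}, he derived the bounds $2.7384$ for $k=5$ and $1+19.6434/(k-9.8217)$ for $k\ge10$. He also reports a bound of $1+O(\log k/k)$ from a preliminary version of~\cite{SNL26}. Sharper existence theorems (see~\cite{CRW26}) improve the constants, but this route is deterministic and cannot go below $1+4/(k+1)$. Seddighin and Seddighin~\cite{SS26} showed that some lottery over two candidates has distortion $3-\varepsilon$. Electing its support gives the same 1-distortion.

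For one winner, the value $1+2/(k+1)=2$ was once conjectured to be the randomized optimum. Charikar and Ramakrishnan~\cite{CR22} and Pulyassary and Swamy~\cite{PS21} disproved this, and Theorem~\ref{thm:lower} rules out the analogous statement for every $k$. Our passage from distances to rankings (Lemmas~\ref{lem:reduce} and~\ref{lem:necessary}) is a committee version of the biased-metric method of~\cite{CR22,CRWW24}.

Stable lotteries are due to Cheng \emph{et al.}~\cite{CJMW20}, and their independent-sampling form to Charikar \emph{et al.}~\cite{CRTW25}. Rank intervals and general scoring functions come from~\cite{CLR25}; see also~\cite{SNL26,CRW26}. Shah~\cite{Sha26} and Cai \emph{et al.}~\cite{CFH26} used such lotteries to elect a single winner. Our lottery belongs to this line of work. Informally, it is a limiting case of Shah's random-size stable lotteries in which the number of draws is either $k$ or infinite. Like~\cite{CFH26}, we prove inequalities for each voter and then average them using stationarity. What is new here is the analysis of the nearest-winner cost, and the choice of perturbation that makes it tight to third order.

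\section{Preliminaries}

\paragraph{Election.} There is a set $V$ of $n$ voters and a set $C$ of $m$ candidates. Voter $v$ has a strict ranking $\succ_v$ of $C$. For $A,B\subseteq C$, we write $A\succ_v B$ if $c\succ_v c'$ for all $c\in A$ and $c'\in B$. This is false if $A$ and $B$ intersect, and true if $B$ is empty. The symbols $\Pr_v$ and $\E_v$ refer to a uniformly random voter. A \emph{lottery} is a probability distribution on $C$. The \emph{plurality lottery} $p$ is the distribution of a random voter's first choice.

\paragraph{Metric space.} Voters and candidates occupy points, not necessarily distinct, of a metric space with distance $d$. We call $d$ \emph{consistent} with the election if $c\succ_v c'$ implies $d(v,c)\le d(v,c')$. It has \emph{no ties} if all these inequalities are strict. In a \emph{tree metric}, the points are vertices of a finite tree with positive edge lengths, and $d$ is path length. Our upper bounds for general metrics allow ties. Theorem~\ref{thm:lower} holds even if ties are forbidden.

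\paragraph{Social cost.} For a nonempty $S\subseteq C$, let $d(v,S)=\min_{c\in S}d(v,c)$ and $\cost(S)=\sum_{v}d(v,S)$. The benchmark is $\opt=\min_{c\in C}\cost(\{c\})$.

\paragraph{Voting rule and distortion.} A rule maps the rankings to a possibly random set $S$ with $1\le|S|\le k$. Its \emph{1-distortion} is the smallest $\rho$ such that $\E_S[\cost(S)]\le\rho\cdot\opt$ for every election and every consistent metric.

\section{General metric election: a lottery over the candidates}
\label{sec:lottery}

This section constructs the lottery behind Theorems~\ref{thm:upper} and~\ref{thm:det}. It uses only the rankings. Distances return in Section~\ref{sec:upper}.

\begin{definition}[Rank interval]
Given a lottery $D$, the \emph{rank} of candidate $c$ for voter $v$ is $r_v(c)=D(\{c':c\succ_v c'\})$, and its \emph{rank interval} is $J_v(c)=[r_v(c),\,r_v(c)+D(c)]$. For $I\subseteq C$, let $J_v(I)=\bigcup_{c\in I}J_v(c)$.
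\end{definition}

The rank intervals of a voter tile $[0,1]$, with better candidates further to the right.

\begin{definition}[Balanced lottery]
Let $g:[0,1]\to[0,1]$ be continuous and nondecreasing, let $a>0$, and put $\Lambda=a+\int_0^1g$. The \emph{score} of $c$ under a lottery $D$ is
\[
\varphi_D(c)=\E_v\int_0^1 g\big(r_v(c)+sD(c)\big)\,ds .
\]
We call $D$ \emph{$(g,a)$-balanced} if every $c\in C$ satisfies
\[
\varphi_D(c)\le\Lambda\qquad\text{and}\qquad D(c)\varphi_D(c)+a\,p(c)=\Lambda D(c).
\]
\end{definition}

For $g(s)=s^k$, the equation says that $D$ is reproduced by the following experiment. With probability $a/\Lambda$, a random voter names her first choice. Otherwise, she names her favorite among $k+1$ samples from $D$. Algorithm~\ref{alg:main} uses this $g$ with the weights
\[
a_2=\frac1{12},\qquad a_k=\frac1{2k^2(k-1)}\quad(k\ge3).
\]

\begin{algorithm}[ht]
\caption{Sample a committee from a balanced lottery}\label{alg:main}
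\textbf{Input:} An election and an integer $k\ge2$.\\
\textbf{Output:} A committee of at most $k$ candidates.
\begin{algorithmic}[1]
\State Let $D$ be a $(g,a_k)$-balanced lottery for $g(s)=s^k$.
\State Draw $c_1,\dots,c_k$ independently from $D$.
\State \Return $S=\{c_1,\dots,c_k\}$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We test the committee against pairs $(o,I)$ with $o\in I\subseteq C$. Later, $o$ will be an optimal candidate and $I$ a ball around it. The goal of this subsection is the following guarantee.

\begin{theorem}\label{thm:ordinal}
For every $k\ge2$ and all $o\in I\subseteq C$, the output $S$ of Algorithm~\ref{alg:main} satisfies
\[
\E_S\Pr_v[I\succ_v S]\;\le\;\Big(\frac1{k+1}+a_k\Big)\Big(1-\Pr_v[o\succ_v C\setminus I]\Big).
\]
\end{theorem}

We first check that the algorithm is well defined.

\begin{lemma}\label{lem:exist}
Every election has a $(g,a)$-balanced lottery. Any such lottery satisfies, for all $o\in C$ and $I\subseteq C$,
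\begin{align}
\E_v\, g(r_v(o))&\le\Lambda,\label{eq:P1}\\
\E_v\int_{J_v(I)}g(s)\,ds+a\,p(I)&=\Lambda D(I).\label{eq:P2}
\end{align}
\end{lemma}

\begin{proof}
The scores are continuous in $D$, and $D(c)\varphi_D(c)=\E_v\int_{J_v(c)}g$. Hence $\sum_cD(c)\varphi_D(c)=\Lambda-a$. Let $p'$ be a lottery with full support. Then
\[
D\;\longmapsto\;\Big(\frac{D(c)\varphi_D(c)+a\,p'(c)}{\Lambda}\Big)_{c\in C}
\]
is a continuous map from the simplex to itself, so it has a fixed point by Brouwer's theorem. At that point $D(c)(\Lambda-\varphi_D(c))=a\,p'(c)>0$, which forces $\varphi_D(c)<\Lambda$ for all $c$. Let $p'$ tend to $p$ and take a convergent subsequence of fixed points. Its limit is balanced.

Inequality~\eqref{eq:P1} holds because $g$ is nondecreasing and $\varphi_D(o)\le\Lambda$. Summing the balance equation over $c\in I$ gives~\eqref{eq:P2}.
\end{proof}

For the rest of this section, $D$ is the lottery of Algorithm~\ref{alg:main}. We write $\gamma=1/(k+1)$ and $a=a_k$, so that $\Lambda=\gamma+a<1$. Fix $o\in I\subseteq C$ and define
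\[
x=D(I),\qquad y=1-x,\qquad z=y^k,\qquad b=\gamma x^{k+1},\qquad \Delta=\gamma\big(1-x^{k+1}-y^{k+1}\big).
\]
Note that
\begin{equation}\label{eq:Delta}
\Delta=\int_0^x\big((y+s)^k-s^k\big)\,ds\;\ge\;xz .
\end{equation}
Let $q_v=\min_{c\in I}r_v(c)$ be the mass that $v$ ranks below all of $I$. Then $\Pr_S[I\succ_vS]=q_v^k$. When $0<x<1$, we also set
\[
Q_v=\frac1\Delta\Big(\int_{J_v(I)}s^k\,ds-b\Big).
\]
This quantity is $0$ if $v$ ranks $I$ at the bottom and $1$ if she ranks it at the top. The next lemma relates it to both events in Theorem~\ref{thm:ordinal}.

\begin{lemma}\label{lem:voter}
If $0<x<1$, then every voter $v$ satisfies
\[
q_v^k\le zQ_v\qquad\text{and}\qquad \mathbf 1[o\succ_vC\setminus I]\le r_v(o)^k+(1-z)Q_v .
\]
\end{lemma}

\begin{proof}
The set $J_v(I)$ has measure $x$ and lies in $[q_v,1]$. Hence $q_v\le y$ and $\int_{J_v(I)}s^k\,ds\ge\beta(q_v)$, where $\beta(q)=\int_q^{q+x}s^k\,ds$. For $q>0$, the derivative of $\beta$ with respect to $q^k$ is
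\[
\frac{(q+x)^k-q^k}{kq^{k-1}}=\int_0^x(1+s/q)^{k-1}\,ds,
\]
which is nonincreasing in $q$. So $\beta$ is a concave function of $q^k$. Since $\beta(0)=b$ and $\beta(y)=b+\Delta$, we get $\beta(q_v)\ge b+\Delta q_v^k/z$. This is the first inequality. In particular, $Q_v\ge0$.

For the second inequality we may therefore assume $o\succ_vC\setminus I$. Then $r=r_v(o)$ is at least $y$. The set $J_v(I)$ contains $[r,1]$, and the rest of it has measure $r-y$. Consequently,
\[
\int_{J_v(I)}s^k\,ds\;\ge\;\psi(r):=\int_0^{r-y}s^k\,ds+\int_r^1s^k\,ds .
\]
On $[y,1]$, the derivative of $\psi$ with respect to $r^k$ is
\[
\frac{(r-y)^k-r^k}{kr^{k-1}}=-\int_0^y(1-s/r)^{k-1}\,ds,
\]
which is nonincreasing in $r$. So $\psi$ is a concave function of $r^k$, with $\psi(y)=b+\Delta$ and $\psi(1)=b$. It follows that $Q_v\ge(1-r^k)/(1-z)$.
\end{proof}

We also need an inequality in one variable. It is the only step that depends on the specific value of $a_k$.

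\begin{lemma}\label{lem:poly}
If $0<x<1$, then
\[
(\Lambda x-b)\big(\Lambda+(1-\Lambda)z\big)\;\le\;\Lambda(1-\Lambda)\Delta+a\Lambda .
\]
\end{lemma}

\begin{proof}
Let $T$ be the left side minus the right side, so that
\[
T=(1-\Lambda)(\Lambda x-b)y^k+\Lambda(\Lambda x-b-a)-\Lambda(1-\Lambda)\Delta .
\]
Put $H(s)=1+s+\dots+s^{k-1}$. From $1-x^k=yH(x)$ and $1-y^k=xH(y)$, we obtain
\[
\Delta=\gamma xy\big(H(x)+H(y)\big),\qquad \Lambda x-b-a=\gamma xyH(x)-ay .
\]
Therefore,
\[
\frac{T}{\Lambda y}=(1-\Lambda)xy^{k-1}\Big(1-\frac{\gamma x^k}{\Lambda}\Big)-(1-\Lambda)\gamma xH(y)+\Lambda\gamma xH(x)-a .
\]
Since $a=\gamma(k\Lambda-(1-\Lambda))$, we can rewrite the last term using $a=ay+\gamma x(k\Lambda-(1-\Lambda))$. We also have
\[
H(y)-1=y\sum_{j=0}^{k-2}y^j,\qquad k-H(x)=y\sum_{j=0}^{k-2}(k-1-j)x^j .
\]
Substituting gives $T=\Lambda y^2(F-a)$, where
\[
F=x\Bigg\{(1-\Lambda)\bigg[y^{k-2}\Big(1-\frac{\gamma x^k}\Lambda\Big)-\gamma\sum_{j=0}^{k-2}y^j\bigg]-\gamma\Lambda\sum_{j=0}^{k-2}(k-1-j)x^j\Bigg\}.
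\]
It remains to show that $F\le a$.

\emph{Case 1: $k=2$.} Here $\Lambda=5/12$, and
\[
F=\frac x4-\frac{7x^3}{15}\le\frac x4-\frac{x^3}3\le\frac1{12},
\]
because $x/4-x^3/3$ is largest at $x=1/2$.

\emph{Case 2: $k\ge3$.} Let $f=y^{k-2}-\gamma\sum_{j=0}^{k-2}y^j$. If $f\le0$, then $F\le0$, so assume $f>0$. We discard negative terms and use $\Lambda\ge\gamma$ and $1-\Lambda\le k\gamma$ to get
\begin{equation}\label{eq:F}
F\le x\Big\{k\gamma f-\gamma^2\big(k-1+(k-2)x\big)\Big\}.
\end{equation}
Put $\tau=x/y$, so that $1/y=1+\tau$. Bernoulli's inequality gives
\[
f=\frac{1-\gamma\sum_{j=0}^{k-2}(1+\tau)^j}{(1+\tau)^{k-2}}\le\gamma\cdot\frac{2-\frac12(k-1)(k-2)\tau}{1+(k-2)\tau}.
\]
Moreover, $x=\tau/(1+\tau)\ge\tau/(1+(k-2)\tau)$. Using these two bounds inside the braces of~\eqref{eq:F},
\begin{align*}
F&\le\gamma^2x\cdot\frac{2k-\frac12k(k-1)(k-2)\tau-(k-1)\big(1+(k-2)\tau\big)-(k-2)\tau}{1+(k-2)\tau}\\
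&=\frac{\gamma\tau\big(1-\frac12k(k-2)\tau\big)}{(1+\tau)\big(1+(k-2)\tau\big)} .
\end{align*}
The last denominator is at least $1+(k-1)\tau$. Hence it suffices to prove that
\[
\tfrac12k(k-2)\tau^2-(1-\delta)\tau+a(k+1)\ge0,\qquad\text{where }\ \delta=a(k^2-1)=\frac{k+1}{2k^2}\le\frac29 .
\]
The discriminant of this quadratic is
\[
(1-\delta)^2-\frac{(k-2)(k+1)}{k(k-1)}=\frac2{k(k-1)}-\delta(2-\delta)\le\frac2{k(k-1)}-\frac{8(k+1)}{9k^2}.
\]
It is negative, since $9k<4(k^2-1)$ for $k\ge3$.
\end{proof}

We now combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
Let $U=\E_v\,q_v^k$ and $W=\Pr_v[o\succ_vC\setminus I]$. We must show that $U+\Lambda W\le\Lambda$. A voter counted by $W$ has her first choice in $I$, so $W\le p(I)$.

If $x=1$, then $U=0$ and we are done. If $x=0$, then~\eqref{eq:P2} gives $W=p(I)=0$, and~\eqref{eq:P1} gives $U\le\E_v\,r_v(o)^k\le\Lambda$.

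Now let $0<x<1$ and $Q=\E_v\,Q_v$. Lemma~\ref{lem:voter}, together with~\eqref{eq:P1} and~\eqref{eq:P2}, yields
\begin{equation}\label{eq:three}
U\le zQ,\qquad W\le\Lambda+(1-z)Q,\qquad \Delta Q+aW\le\Lambda x-b .
\end{equation}
Define
\[
N=\Lambda+(1-\Lambda)z,\qquad Q^*=\frac{\Lambda(1-\Lambda)}N,\qquad W^*=\frac\Lambda N .
\]
Lemma~\ref{lem:poly} says that $\Delta Q^*+aW^*\ge\Lambda x-b$. Suppose that $U+\Lambda W>\Lambda$, and hence $zQ+\Lambda W>\Lambda$. We contradict the third inequality of~\eqref{eq:three}.

\emph{Case 1: $W\ge W^*$.} The second inequality of~\eqref{eq:three} gives $NQ+\Lambda^2\ge zQ+\Lambda W>\Lambda$, so $Q>Q^*$. Thus $\Delta Q+aW>\Delta Q^*+aW^*\ge\Lambda x-b$.

\emph{Case 2: $W<W^*$.} Since $Q>\Lambda(1-W)/z$, we have $\Delta Q+aW>L(W)$ for the affine function
\[
L(w)=\Delta\Lambda(1-w)/z+aw .
\]
By~\eqref{eq:Delta}, $L(0)\ge\Lambda x$. Also, $L(W^*)=\Delta Q^*+aW^*\ge\Lambda x-b$. As $W\in[0,W^*]$, we conclude that $\Delta Q+aW>\Lambda x-b$.
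\end{proof}

\section{General and tree metric upper bounds}
\label{sec:upper}

\subsection{Randomized rules}

The following lemma turns a guarantee about rankings into a bound on 1-distortion. It adapts the single-winner argument of~\cite{CR22,CRWW24}.

\begin{lemma}\label{lem:reduce}
Let $\lambda\ge0$, and let $S$ be a possibly random committee such that, for all $o\in I\subseteq C$,
\[
\E_S\Pr_v[I\succ_vS]\le\lambda\Big(1-\Pr_v[o\succ_vC\setminus I]\Big).
\]
Then $\E_S[\cost(S)]\le(1+2\lambda)\opt$ for every consistent metric.
\end{lemma}

\begin{proof}
Let $o$ be an optimal candidate, and let $I_t=\{c:d(o,c)\le t\}$ for $t\ge0$. If $I_t\succ_vS$ fails, then $v$ weakly prefers a member of $S$ to some $c\in I_t$. In that case $d(v,S)\le d(v,c)\le d(v,o)+t$. Hence
\[
d(v,S)-d(v,o)\le\int_0^\infty\mathbf 1[I_t\succ_vS]\,dt .
\]
If $o\succ_vC\setminus I_t$ fails, then $c\succ_vo$ for some $c\notin I_t$. In that case $t<d(o,c)\le d(o,v)+d(v,c)\le2d(v,o)$. Hence
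\[
\int_0^\infty\big(1-\mathbf 1[o\succ_vC\setminus I_t]\big)\,dt\le2d(v,o).
\]
Sum both inequalities over the voters, take expectations, and apply the hypothesis to each pair $(o,I_t)$. This gives $\E_S[\cost(S)]-\opt\le2\lambda\cdot\opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:ordinal} and Lemma~\ref{lem:reduce}, Algorithm~\ref{alg:main} has 1-distortion at most $1+\frac2{k+1}+2a_k$. This equals $11/6$ for $k=2$, and $2a_k\le\frac1{k^2(k-1)}$ for all $k\ge2$. Finally, $\frac1{k^2(k-1)}<\frac2k-\frac2{k+1}$ because $k+1<2k(k-1)$.
\end{proof}

\begin{remark}
We do not give an efficient method for finding a balanced lottery. For fixed $k$, however, the guarantee of Theorem~\ref{thm:upper} can be attained in polynomial time. The rankings identify a nearest member of every committee for every voter. So, for a distribution $\pi$ over committees and a candidate $o$, the largest expected cost over consistent $d$ with $\cost(\{o\})\le1$ is the value of a linear program in $d$. Its objective coefficients are linear in $\pi$. Dualizing these $m$ programs gives one linear program, of size polynomial in $n$ and $m^k$, that finds the best $\pi$.
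\end{remark}

\subsection{Deterministic rules}

A deterministic committee must pass all the tests $(o,I)$ at once. We fill $k-1$ seats by the threshold method of~\cite{SNL26,CRW26}, which serves most voters well. The other voters fill the last seat by the veto process of Kizilkaya and Kempe~\cite{KK22}, starting from the plurality scores of the whole electorate.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Fix $h\in(0,1)$ and a small $\eta>0$. Let $g$ be $0$ on $[0,1-h-\eta]$, equal to $1$ on $[1-h,1]$, and linear in between. Let $D$ be $(g,\eta)$-balanced. By~\eqref{eq:P1}, $\Pr_v[r_v(o)\ge1-h]\le h+2\eta$ for every $o$. The left side is a multiple of $1/n$, so for small enough $\eta$,
\begin{equation}\label{eq:thr}
\Pr_v[r_v(o)\ge1-h]\le h\qquad\text{for all }o\in C .
\end{equation}

Say that $c$ \emph{covers} $v$ if $r_v(c)+D(c)\ge1-h$. The candidates that do not cover $v$ have total mass at most $1-h$. By averaging over $k-1$ independent samples, some set $S'$ of at most $k-1$ candidates leaves an uncovered set $R\subseteq V$ with $|R|\le(1-h)^{k-1}n$. Fix such a set $S'$.

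If $R$ is empty, let $c^*$ be any candidate. Otherwise, give each candidate $c$ the initial weight $p(c)$. One at a time, each voter in $R$ removes a total weight of $1/|R|$, always taking it from her least preferred candidate of positive weight. Let $c^*$ be the last candidate to reach weight zero. The rule elects $S=S'\cup\{c^*\}$.

Fix $o\in I\subseteq C$ and let $W=\Pr_v[o\succ_vC\setminus I]\le p(I)$. We count the voters with $I\succ_vS$ in two groups.

\emph{Uncovered voters.} Such a voter removes weight only from candidates that she ranks weakly below $c^*$, and these lie outside $I$. Thus there are at most $|R|(1-p(I))\le(1-h)^{k-1}(1-W)n$ such voters.

\emph{Covered voters.} Such a voter ranks mass at least $1-h$ below all of $I$. In particular $r_v(o)\ge1-h$, so by~\eqref{eq:thr} there are at most $hn$ such voters. If there is at least one, then $D(I)\le h$. Every voter counted by $W$ then has $r_v(o)\ge1-D(I)\ge1-h$, so~\eqref{eq:thr} gives $W\le h$. Whether or not this group is empty, its size is therefore at most $\frac h{1-h}(1-W)n$.

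Lemma~\ref{lem:reduce} now applies with $\lambda=\frac h{1-h}+(1-h)^{k-1}$. Choosing $h$ so that $(1-h)^k=1/(k-1)$ gives $\lambda=\frac k{k-1}(k-1)^{1/k}-1$, as required.
\end{proof}

On trees, the rule need not know the tree or reconstruct it. It is enough to know that a good committee exists.

\begin{lemma}\label{lem:tree}
Let $S$ minimize $\max_o\Pr_v[o\succ_vS]$ among committees of at most $k$ candidates. If the election is consistent with a tree metric without ties, then $\cost(S)\le(1+2/k)\opt$.
\end{lemma}

\begin{proof}
Root the tree. While more than $n/(k+1)$ voters remain, choose a deepest vertex whose remaining subtree holds more than $n/(k+1)$ voters, mark it, and delete that subtree. At most $k$ vertices are marked. After removing the marked vertices from the original tree, each component holds at most $n/(k+1)$ voters.

For each marked vertex $u$, let $c_u$ be a candidate nearest to $u$, and let $S_0$ be the set of these candidates. If the path from a voter $v$ to a candidate $o$ contains a marked vertex $u$, then
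\[
d(v,c_u)\le d(v,u)+d(u,o)=d(v,o).
\]
As there are no ties, either $c_u=o$ or $c_u\succ_vo$. Thus all voters with $o\succ_vS_0$ lie in a single component. So $S_0$ is $\frac1{k+1}$-undominated, and hence so is $S$.

The claim now follows from the bound of Peters~\cite{Pet26}, or directly from Lemma~\ref{lem:reduce} with $\lambda=1/k$. Indeed, if $I$ meets $S$, then no voter has $I\succ_vS$. Otherwise, each of the events $I\succ_vS$ and $o\succ_vC\setminus I$ implies $o\succ_vS$, and so has probability at most $1/(k+1)$.
\end{proof}

\section{Lower Bounds on the Distortion Factor}

\subsection{Lower bound for randomized rules}

We start with a partial converse of Lemma~\ref{lem:reduce}. It uses the metrics with distances in $\{0,1,2,3\}$ from~\cite{CR22}.

\begin{lemma}\label{lem:necessary}
Suppose that a rule has 1-distortion at most $1+2\lambda$ on metrics without ties. Then in every election, its output $S$ satisfies
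\[
\E_S\Pr_v[o\succ_vS]\le\lambda\big(1-p(o)\big)
\]
for every candidate $o$ with $p(o)<1$.
\end{lemma}

\begin{proof}
Build a graph by joining $o$ to every other candidate with an edge of length $2$. Place the voters who rank $o$ first at $o$. Give every other voter her own vertex, with edges of length $1$ to $o$ and to all candidates she prefers to $o$. Let $d$ be the shortest-path distance.

Distinct candidates are at distance at least $2$. Hence a voter of the second kind is at distance $1$ from the candidates she ranks weakly above $o$, and at distance $3$ from the rest. A voter of the first kind is at distance $2$ from every candidate other than $o$. So $d$ is consistent, and
\[
\cost(\{o\})=n\big(1-p(o)\big),\qquad \cost(S)=\cost(\{o\})+2n\Pr_v[o\succ_vS].
\]
To remove ties, let $d'(v,c)=1+j/m$ when $c$ is the $j$-th choice of $v$, and let $d'$ equal $2$ on all other pairs of distinct elements of $V\cup C$. All nonzero values of $d'$ lie in $[1,2]$, so it is a metric. For every $\varepsilon>0$, the metric $d+\varepsilon d'$ is consistent and has no ties. Apply the guarantee of the rule to this metric and let $\varepsilon\to0$.
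\end{proof}

Our hard election has two kinds of candidates. A special candidate is the first choice of slightly less than a $1/(k+1)$ fraction of the voters, and is of no use to anyone else. Electing one is a slightly inefficient use of a seat. Yet the factor $1-p(o)$ in Lemma~\ref{lem:necessary} penalizes a rule that elects them too rarely.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k+1$ \emph{special} candidates and $M>k$ \emph{ordinary} candidates. Split the voters into $2k+3$ equal groups. Each special candidate is supported by two groups, which rank it first, then the ordinary candidates, and then the other special candidates. The remaining group ranks all ordinary candidates above all special ones. Within each group, the $M!$ orders of the ordinary candidates occur equally often. Put
\[
\gamma=\frac1{k+1},\qquad w=\frac2{2k+3},\qquad \theta=\frac1{(k+1)(4k^2+8k+1)} .
\]
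Each special candidate has plurality share $w$, and $\gamma-w=\frac1{(k+1)(2k+3)}$.

Consider a rule with 1-distortion at most $1+2\lambda$, and let $\mu$ be the expected number of special candidates it elects here. Some special candidate is elected with probability at most $\mu/(k+1)$. Whenever it is not elected, its supporters prefer it to the whole committee. Lemma~\ref{lem:necessary} gives
\begin{equation}\label{eq:special}
\lambda\ge\Big(1-\frac\mu{k+1}\Big)\frac w{1-w}=\gamma+\frac{1-2\mu}{(k+1)(2k+1)} .
\end{equation}

Next, let $S$ be a committee with $i$ special candidates, and hence at most $k-i$ ordinary ones. A $1-iw$ fraction of the voters rank all ordinary candidates above the special members of $S$. By symmetry, every ordinary $o\notin S$ satisfies
\[
\Pr_v[o\succ_vS]\ge\frac{1-iw}{k+1-i}=\gamma+\frac{i(\gamma-w)}{k+1-i}\ge\gamma+\frac{i(\gamma-w)}k .
\]
At least $M-k$ ordinary candidates lie outside $S$. Averaging Lemma~\ref{lem:necessary} over the ordinary candidates, we get
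\begin{equation}\label{eq:ordinary}
\lambda\ge\Big(1-\frac kM\Big)\Big(\gamma+\frac\mu{k(k+1)(2k+3)}\Big).
\end{equation}

Let $\mu_0=k(2k+3)/(4k^2+8k+1)$, so that $1-2\mu_0=(2k+1)/(4k^2+8k+1)$. If $\mu\le\mu_0$, then~\eqref{eq:special} gives $\lambda\ge\gamma+\theta$. Otherwise,~\eqref{eq:ordinary} gives $\lambda\ge(1-k/M)(\gamma+\theta)$. Since $M$ is arbitrary, $\lambda\ge\gamma+\theta$. This is the claimed bound. The strict inequality in the theorem follows from $4k^2+8k+1<4(k+1)^2$.
\end{proof}

\subsection{Lower bounds for deterministic rules}

Lemma~\ref{lem:tree} is matched by placing the planar construction of Banihashem \emph{et al.}~\cite{BCC24} on a tree. We include the argument for completeness and claim no novelty for it.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The upper bound is Lemma~\ref{lem:tree}. For the lower bound, take a path with vertices $u_1,\dots,u_{k+1}$, where $u_i$ has coordinate $\varepsilon3^i$. Put voter $v_i$ at $u_i$, and attach candidate $c_i$ to $u_i$ by an edge of length $1$. Voter $v_i$ ranks the candidates $c_j$ by increasing $|3^i-3^j|$, and there are no ties.

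A deterministic rule omits some candidate $c_j$. Move $v_j$ to the location of $c_j$. This changes no ranking and creates no tie, so $c_j$ is still omitted. The committee now costs at least $k+2$, whereas $c_j$ alone costs at most $k(1+\varepsilon3^{k+1})$. Letting $\varepsilon\to0$ gives the ratio $1+2/k$.
\end{proof}

\begin{remark}\label{rem:det}
Charikar \emph{et al.}~\cite{CLR25} proved that for every $\alpha<2/(k+1)$, some election has no $\alpha$-undominated committee of size $k$. By Lemma~\ref{lem:necessary}, or by~\cite[Theorem~6]{Pet26}, every deterministic rule therefore has 1-distortion at least $1+4/(k+1)$ in general metrics. For $k\ge2$ this exceeds $1+2/k$. So Theorem~\ref{thm:upper} cannot be derandomized, and Theorem~\ref{thm:tree} does not extend to all metrics.
\end{remark}

\end{document}
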